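# A SHORT PROOF OF THE LEARNING RATE FOR ℓ¹-REGULARIZATION WITH NONSYMMETRIC KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Xiao and Zhou on least-square regression with an $\ell^1$-regularizer and a nonsymmetric kernel. The only probabilistic step is the scalar Bernstein inequality, applied to three random variables for each cell of one partition of the input space. No covering numbers of function classes are needed. The proof gives explicit constants, and two hypotheses of the original theorem are never used.

## 1. INTRODUCTION

Let $(X,d)$ be a compact metric space, let $M>0$, and let $\rho$ be a Borel probability measure on $Z=X\times[-M,M]$ with marginal $\rho_X$. The regression problem asks for an estimate of $f_\rho(x)=\int y\,d\rho(y|x)$ from an independent sample $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$ with law $\rho$. The *generalization error* and the *empirical error* are

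$$\mathcal E(f)=\int_Z(f(x)-y)^2\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$

Writing $\|\cdot\|_2$ for the norm of $L^2_{\rho_X}$, we have $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_2^2$.

Let $K:X\times X\to\mathbb R$ be continuous, not necessarily symmetric, and put $K_t=K(\cdot,t)$. For $\lambda>0$ we study the algorithm

$$f_{\mathbf z,\lambda}=\sum_{i=1}^m c_i^*K_{x_i},\qquad c^*\in\arg\min_{c\in\mathbb R^m}\Big\{\mathcal E_{\mathbf z}\Big(\sum_{i=1}^m c_iK_{x_i}\Big)+\lambda\sum_{i=1}^m|c_i|\Big\}. \tag{1.1}$$

Everything below holds for any choice of the minimizer.

**Definition 1.** Let $\mathcal N(X,r)$ be the least number of open balls $B(a,r)$, $a\in X$, that cover $X$. We say that $X$ has *covering exponent* $\eta>0$ if, for some constant $C_\eta$,

$$\mathcal N(X,r)\le C_\eta r^{-\eta}\qquad\forall\,0<r\le1. \tag{1.2}$$

**Definition 2.** *Condition* $L_\tau$, where $\tau>0$, requires a constant $C_\tau>0$ with $\rho_X(B(x,r))\ge C_\tau r^\tau$ for all $x\in X$ and $0<r\le1$.

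**Definition 3.** The kernel is *Lipschitz of order* $(\alpha,\beta)$, where $0<\alpha,\beta\le1$, if there are constants $C_\alpha,C_\beta>0$ such that for all $x,x',t,t'\in X$,

$$|K(x,t)-K(x,t')|\le C_\alpha\, d(t,t')^\alpha, \tag{1.3}$$

$$|K(x,t)-K(x',t)|\le C_\beta\, d(x,x')^\beta. \tag{1.4}$$

The operator $L_Kh=\int_XK(\cdot,t)h(t)\,d\rho_X(t)$ is compact on $L^2_{\rho_X}$. Denote its adjoint by $L_K^T$, and choose an orthonormal basis $\{\phi_k\}$ with $L_KL_K^T\phi_k=\sigma_k^2\phi_k$ and $\sigma_k\ge0$. For $s>0$ the operator $|L_K|^s$ is defined by $|L_K|^s\phi_k=\sigma_k^s\phi_k$. For $0<\delta<1$ we abbreviate

$$\gamma=\frac1{1+\eta/\beta},\qquad \Lambda=\log\frac4\delta+\log(m+1),\qquad \kappa=\|K\|_\infty+C_\beta .$$

Our goal is the following result.

**Theorem 1** (Xiao and Zhou [10, Theorem 1]). *Assume (1.2), (1.3), (1.4) and condition $L_\tau$, and let $f_\rho$ belong to the range of $|L_K|^s$ with $0<s\le2$. For $\theta>0$ put $\lambda=m^{-\theta}$ and*

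$$\Theta=\min\Big\{\gamma-2\theta,\ 1-\frac{2\theta(2-s)}{s+2},\ \frac12-\frac{2\theta(1-s)}{s+2},\ \frac\alpha\tau-\frac{2\theta(2-s)}{s+2},\ \frac{2\theta s}{s+2}\Big\}.$$

*There is a constant $C$ such that for all $m\ge1$ and $0<\delta<1$, with confidence $1-\delta$,*

$$\|f_{\mathbf z,\lambda}-f_\rho\|_2^2\le C\Lambda^{\max\{1,\alpha/\tau\}}m^{-\Theta}.$$

We prove it in a stronger form, which needs neither (1.3) nor condition $L_\tau$ and retains only the first and last entries of $\Theta$.

**Theorem 2.** *Assume (1.2) and (1.4), and let $f_\rho=|L_K|^sg$ with $g\in L^2_{\rho_X}$ and $0<s\le2$. For all $m\ge1$, $0<\lambda\le1$ and $0<\delta<1$, with confidence $1-\delta$,*

$$\|f_{\mathbf z,\lambda}-f_\rho\|_2^2\le C_1\lambda^{\frac{2s}{s+2}}+\frac{C_2\Lambda}{\lambda^2m^\gamma}. \tag{1.5}$$

*Here $C_1=6\|g\|_2^2+2\kappa\|g\|_2$ and $C_2=320\,C_\eta^2R^2$, with $R=\kappa M^2+\kappa^2\|g\|_2+2M$.*

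Both theorems are proved in Section 5. Balancing the two powers of $m$ in (1.5) gives the following rate.

**Corollary 1.** *Under the assumptions of Theorem 2, take $\lambda=m^{-\frac{\gamma(s+2)}{4(s+1)}}$. Then with confidence $1-\delta$,*

$$\|f_{\mathbf z,\lambda}-f_\rho\|_2^2\le(C_1+C_2)\,\Lambda\, m^{-\frac{\gamma s}{2(s+1)}}.$$

For $\beta=1$ and $s=2$ the exponent is $\frac1{3(1+\eta)}$, which [10, Corollary 1] obtains under condition $L_\tau$ with $\tau\le3(1+\eta)$.

**Remark 1.** Song and Zhang [6] shorten the analysis of [10] for positive definite kernels that satisfy an additional interpolation condition, but they quote its main sample error estimate. Faster rates, under other assumptions, are obtained in [2, 4, 5, 8], and we do not claim to improve them. As far as we know, all these analyses bound the covering numbers of a class of functions and then invoke a uniform concentration theorem. The main simplification here is that both steps are replaced by the Cauchy–Schwarz inequality in (4.5). We also need no auxiliary Banach space of kernel expansions and no estimate of how densely the sample fills $X$.

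## 2. ERROR DECOMPOSITION

In [10], following [9], the estimator is compared with a function outside the span of $K_{x_1},\dots,K_{x_m}$, whose centers must then be moved to nearby sample points. We compare it with a function that already lies in this span. Given a bounded measurable $h:X\to\mathbb R$, let

$$\hat f=\frac1m\sum_{i=1}^mh(x_i)K_{x_i} \tag{2.1}$$

be the Monte Carlo quadrature for $L_Kh$. This idea is not new: it belongs to the stepping-stone technique for coefficient regularization, for which see [2, 5, 7].

**Definition 4.** The *deviation* of a bounded measurable function $\xi$ on $Z$ is

$$D(\xi)=\frac1m\sum_{i=1}^m\xi(z_i)-\int_Z\xi\,d\rho .$$

The map $D$ is linear and $|D(\xi)|\le2\|\xi\|_\infty$. Functions on $X$ are regarded as functions on $Z$.

**Lemma 1.** *Let $f=f_{\mathbf z,\lambda}$ and $\mathcal S=2D\big(y(f-\hat f)\big)-D\big(f^2-\hat f^2\big)$. Then*

$$\|f-f_\rho\|_2^2\le\|\hat f-f_\rho\|_2^2+\lambda\|h\|_\infty+\mathcal S .$$

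*Proof.* The coefficients in (2.1) have $\ell^1$-norm at most $\|h\|_\infty$, so (1.1) gives $\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(\hat f)\le\lambda\|h\|_\infty$. Expanding the squares, we also have

$$\|f-f_\rho\|_2^2-\|\hat f-f_\rho\|_2^2=\mathcal E(f)-\mathcal E(\hat f)=\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(\hat f)+\mathcal S .\qquad∎$$

It remains to choose $h$, and then to bound the *sample error* $\mathcal S$ and the *quadrature error* $\hat f-L_Kh$.

## 3. BOUNDING THE REGULARIZATION ERROR

We obtain $h$ from the same spectral cut-off as in [10, Proposition 1].

**Lemma 2.** *Let $f_\rho=|L_K|^sg$ with $0<s\le2$. For each $\lambda>0$ there is a continuous function $h$, not depending on the sample, such that*

$$\|L_Kh-f_\rho\|_2\le\|g\|_2\,\lambda^{\frac s{s+2}},\qquad \lambda\|h\|_\infty\le\kappa\|g\|_2\,\lambda^{\frac{2s}{s+2}}. \tag{3.1}$$

*Proof.* Write $g=\sum_kg_k\phi_k$ and $\sigma=\lambda^{1/(s+2)}$. Set

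$$u=\sum_{\sigma_k>\sigma}\sigma_k^{s-2}g_k\phi_k,\qquad h(t)=L_K^Tu(t)=\int_XK(x,t)u(x)\,d\rho_X(x).$$

Then $f_\rho-L_Kh=\sum_{\sigma_k\le\sigma}\sigma_k^sg_k\phi_k$ has norm at most $\sigma^s\|g\|_2$. Since $s\le2$, we have $\|h\|_\infty\le\kappa\|u\|_2\le\kappa\sigma^{s-2}\|g\|_2$. Multiplying by $\lambda=\sigma^{s+2}$ gives the second bound. ∎

## 4. BOUNDING THE SAMPLE AND QUADRATURE ERRORS

We use Bernstein's inequality in the following form [1, Theorem 2.10]. For a fixed bounded measurable $\xi:Z\to\mathbb R$ and $v>0$, with probability at least $1-2e^{-mv}$,

$$|D(\xi)|\le\Big(2v\int_Z\xi^2\,d\rho\Big)^{1/2}+v\|\xi\|_\infty. \tag{4.1}$$

We apply it on the cells of a partition. Generalization bounds based on a partition of the sample space appear in Xu and Mannor [11] and are refined in [3]. A bound of the type in [11], of order $r^\beta+\sqrt{\mathcal N(X,r)/m}$, would only give the exponent $\beta/(2\beta+\eta)$ in place of $\gamma$. To reach $\gamma$ we keep the $L^2$ norm in the leading term of (4.3) below.

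Let $r=m^{-1/(\beta+\eta)}\le1$ and $N=\mathcal N(X,r)$. Making the balls of a minimal cover disjoint, we partition $X$ into Borel sets $A_j\subset B(a_j,r)$, $1\le j\le N$. Put

$$v=\frac1m\log\frac{6N}\delta,\qquad \varepsilon=Nv+r^\beta .$$

We have $r^\beta=m^{-\gamma}$, and (1.2) gives $N\le C_\eta m^{1-\gamma}$ and $C_\eta\ge1$. As $\Lambda>2$, it follows that

$$\varepsilon\le\Big(1+C_\eta\log\frac{6C_\eta m}\delta\Big)m^{-\gamma}\le\big(1+C_\eta(C_\eta+\Lambda)\big)m^{-\gamma}\le2C_\eta^2\Lambda m^{-\gamma}. \tag{4.2}$$

For $F:X\to\mathbb R$ denote the Hölder norm by

$$\|F\|_{C^\beta}=\|F\|_\infty+\sup_{x\ne x'}\frac{|F(x)-F(x')|}{d(x,x')^\beta}.$$

It satisfies $\|FG\|_{C^\beta}\le\|F\|_{C^\beta}\|G\|_{C^\beta}$, and (1.4) gives $\|K_t\|_{C^\beta}\le\kappa$ for all $t\in X$.

**Lemma 3.** *Assume (1.4), and let $h$ be a fixed bounded measurable function. With confidence $1-\delta$, the bounds*

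$$|D(wF)|\le\sqrt{2\varepsilon}\,\|F\|_2+3\varepsilon\|F\|_{C^\beta}, \tag{4.3}$$

$$\|\hat f-L_Kh\|_\infty\le5\kappa\|h\|_\infty\sqrt\varepsilon \tag{4.4}$$

*hold simultaneously for both $w\in\{1,\,y/M\}$ and all $F$ with $\|F\|_{C^\beta}<\infty$.*

*Proof.* For $a\in X$ let $\xi_a(x,y)=K(a,x)h(x)$. With probability at least $1-6Ne^{-mv}=1-\delta$, inequality (4.1) holds for each of the $3N$ functions

$$\mathbf 1_{A_j},\qquad \frac yM\mathbf 1_{A_j},\qquad \xi_{a_j}\qquad(1\le j\le N).$$

Fix such a sample. The rest of the argument is deterministic.

Let $\bar F=\sum_jF(a_j)\mathbf 1_{A_j}$. Since $|w|\le1$, (4.1) and the Cauchy–Schwarz inequality give

$$|D(w\bar F)|\le\sum_{j=1}^N|F(a_j)|\Big(\sqrt{2v\rho_X(A_j)}+v\Big)\le\sqrt{2Nv}\,\|\bar F\|_2+Nv\|F\|_\infty. \tag{4.5}$$

Because $\|F-\bar F\|_\infty\le r^\beta\|F\|_{C^\beta}$, we obtain

$$|D(wF)|\le\sqrt{2Nv}\,\|F\|_2+\big(\sqrt{2Nv}\,r^\beta+Nv+2r^\beta\big)\|F\|_{C^\beta}.$$

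Here $\sqrt{2Nv}\,r^\beta\le Nv+r^{2\beta}/2\le\varepsilon$ and $Nv+2r^\beta\le2\varepsilon$, so (4.3) follows.

Next, $(\hat f-L_Kh)(a)=D(\xi_a)$. By (4.1) and the trivial bound on $D$,

$$|D(\xi_{a_j})|\le\kappa\|h\|_\infty\min\{\sqrt{2v}+v,\ 2\}\le3\kappa\|h\|_\infty\sqrt v .$$

For $a\in A_j$, (1.4) gives $\|\xi_a-\xi_{a_j}\|_\infty\le\kappa\|h\|_\infty r^\beta$. Hence $|D(\xi_a)|\le\kappa\|h\|_\infty(3\sqrt v+2r^\beta)$. This implies (4.4), since $v\le\varepsilon$ and $r^\beta\le r^{\beta/2}\le\sqrt\varepsilon$. ∎

## 5. OBTAINING THE LEARNING RATE

*Proof of Theorem 2.* Take $h$ from Lemma 2 and a sample for which the conclusions of Lemma 3 hold. Write

$$f=f_{\mathbf z,\lambda},\qquad e=\|f-f_\rho\|_2,\qquad \hat e=\|\hat f-f_\rho\|_2,\qquad b=R\sqrt\varepsilon/\lambda .$$

Comparison with $c=0$ in (1.1) gives $\lambda\sum_i|c_i^*|\le M^2$, so $\|f\|_{C^\beta}\le\kappa M^2/\lambda$. By (3.1) and $\lambda\le1$, we have $\|\hat f\|_{C^\beta}\le\kappa\|h\|_\infty\le\kappa^2\|g\|_2/\lambda$. Therefore

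$$\|f\pm\hat f\|_{C^\beta}+2M\le R/\lambda .$$

Apply (4.3) to $F=(f+\hat f)(f-\hat f)$ with $w=1$, and to $F=f-\hat f$ with $w=y/M$. This yields

$$\begin{aligned}
\mathcal S&\le\big(\|f+\hat f\|_{C^\beta}+2M\big)\Big(\sqrt{2\varepsilon}\,\|f-\hat f\|_2+3\varepsilon\|f-\hat f\|_{C^\beta}\Big)\\
&\le\sqrt2\,b\,(e+\hat e)+3b^2\ \le\ \tfrac12e^2+\tfrac12\hat e^2+5b^2 .
\end{aligned}$$

Lemma 1 now gives

$$e^2\le3\hat e^2+2\lambda\|h\|_\infty+10b^2 .$$

By (3.1) and (4.4), $\hat e\le\|g\|_2\lambda^{s/(s+2)}+5b$. Inserting this and the second bound of (3.1), we find

$$e^2\le\big(6\|g\|_2^2+2\kappa\|g\|_2\big)\lambda^{\frac{2s}{s+2}}+\frac{160R^2\varepsilon}{\lambda^2}.$$

Together with (4.2), this is (1.5). ∎

*Proof of Theorem 1.* For $\lambda=m^{-\theta}\le1$, the right side of (1.5) equals

$$C_1m^{-\frac{2\theta s}{s+2}}+C_2\Lambda m^{-(\gamma-2\theta)}.$$

Both $\frac{2\theta s}{s+2}$ and $\gamma-2\theta$ are at least $\Theta$, and $1\le\Lambda\le\Lambda^{\max\{1,\alpha/\tau\}}$. So the theorem holds with $C=C_1+C_2$. ∎
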